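\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\def\RR{\mathbb R}\def\ZZ{\mathbb Z}\def\TT{\mathbb T}\def\QQ{\mathbb Q}\def\EE{\mathbb E}
\def\eps{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem*{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Observability of the periodic linear Zakharov--Kuznetsov equation from measurable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the linear Zakharov--Kuznetsov equation on the square two-dimensional torus. We prove that the solutions with zero mean in $x$ are observable from every space-time set of positive measure. Capistrano--Filho, Komornik and Pazoto had proved this for open sets. The main step is an $L^3$ Strichartz estimate for these solutions with no loss of derivatives, obtained by a $7$-adic martingale argument. We also characterize the bounded measurable sets that observe all $L^2$ solutions. Up to a finite-dimensional kernel, the zero-mean solutions are observable from arbitrarily short segments, fixed or in uniform motion, that make an angle of less than $60^\circ$ with the vertical. Exact controllability by bounded controls and rapid stabilization follow in the zero-mean space.
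\end{abstract}

\section{Introduction}

Ion-acoustic waves in a magnetized plasma are modeled by the equation
\[
u_t+u_x+u_{xxx}+u_{xyy}+uu_x=0,
\]
the planar form of a model due to Zakharov and Kuznetsov \cite{ZK}. This paper is about its linear part
\begin{equation}\label{zk}
u_t+u_x+u_{xxx}+u_{xyy}=0\quad\text{in }\TT\times\TT\times\RR,\qquad u(0)=u_0,
\end{equation}
where $\TT=\RR/2\pi\ZZ$. We allow complex-valued solutions.

\subsection{Historical background}

Vielma Leal and Pastor \cite{LP} controlled \eqref{zk} from the union of a vertical and a horizontal strip. Capistrano--Filho, Komornik and Pazoto \cite{CKP} then showed that, for data with zero mean in $x$, any nonempty open subset of space-time is an observation set. They also treated full vertical and horizontal circles, and asked about oblique and moving segments. Such segments have been studied for other equations in \cite{JK,WW}. The open-set theorem of \cite{CKP} rests on Kahane's theory of nonharmonic Fourier series, which needs a ball inside the observation set.

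For sets that are only measurable, one has to prevent the solutions from concentrating on sets of small measure. Burq and Zworski \cite{BZw} treated the Schr\"odinger equation on two-dimensional tori with a measurable set in space. Burq and Zhu \cite{BZ} reduced the space-time problem for that equation to the uniform integrability of $\abs{u}^2$, and solved it on the circle. Niu, Wang and Xiang \cite{NWX} solved it on the circle for polynomial dispersion relations, including the linear Korteweg--de Vries equation. In one space dimension the required integrability comes from Zygmund's $L^4$ argument.

In higher dimension one needs a substitute, and an estimate that loses $\eps$ derivatives is not enough. Lossless subcritical estimates were recently obtained for the periodic Schr\"odinger equation (see \cite{Wei} and the work of Yang quoted there) and for positively curved hypersurfaces \cite{Pos}. These do not cover \eqref{zk}, whose characteristic surface contains a line and has curvature of both signs. On the cylinder $\RR\times\TT$, a lossless $L^4$ estimate for the Zakharov--Kuznetsov flow is proved in \cite{BHWY}. On $\TT\times\TT$ we know of no earlier lossless $L^p$ estimate with $p>2$, and of no result for general measurable observation sets.

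\subsection{Problem setting}

Let $E\subset\TT\times\TT\times\RR$ and $\Omega\subset\TT\times\TT$ be measurable sets, possibly with empty interior. We address three questions.

\medskip
\textbf{Problem $\mathcal A$:} Does the restriction of $u$ to $E$ determine $u_0$ in a stable way?

\smallskip
\textbf{Problem $\mathcal B$:} Can a source acting on $E$ drive the equation between two prescribed states?

\smallskip
\textbf{Problem $\mathcal C$:} Can a feedback acting on $\Omega$ produce any prescribed exponential decay rate?

\subsection{Notation and main results}

We write $\norm{u_0}$ for the norm of $L^2(\TT\times\TT)$. As in \cite{CKP}, $L^2_x$ is the subspace orthogonal to all functions of $y$ alone, that is, the space of functions with zero mean in $x$. The orthogonal projection onto it is $\Pi$. The notation $A\asymp B$ means that $C_1B\le A\le C_2B$ with positive constants independent of the solution.

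Our main result answers Problem $\mathcal A$.

\begin{theorem}\label{tmain}
Let $E\subset\TT\times\TT\times\RR$ be a bounded measurable set of positive measure, and let $1\le p\le3$. Then the solutions of \eqref{zk} with $u_0\in L^2_x$ satisfy
\[
\norm{u}_{L^p(E)}\asymp\norm{u_0}.
\]
\end{theorem}

The theorem of \cite{CKP} is the case where $E$ is open and $p=2$. Most of our work goes into the following estimate.

\begin{theorem}\label{tL3}
There is a constant $C$ such that the solutions of \eqref{zk} with $u_0\in L^2_x$ satisfy
\[
\norm{u}_{L^3(\TT\times\TT\times(0,2\pi))}\le C\norm{u_0}.
\]
\end{theorem}

Every function of $y$ alone is a stationary solution, so neither theorem holds on the whole of $L^2(\TT\times\TT)$. For general data we can say exactly which sets are observation sets. Put $E_y=\{(x,t):(x,y,t)\in E\}$, and let $\abs{E_y}$ be its planar measure.

\begin{theorem}\label{tall}
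Let $E\subset\TT\times\TT\times\RR$ be bounded and measurable. The relation $\norm{u}_{L^2(E)}\asymp\norm{u_0}$ holds for all $u_0\in L^2(\TT\times\TT)$ if and only if
\begin{equation}\label{slices}
\essinf_{y\in\TT}\abs{E_y}>0.
\end{equation}
\end{theorem}

The next result answers the question of \cite{CKP} on oblique and moving segments, for directions making an angle of less than $60^\circ$ with the vertical.

\begin{theorem}\label{tseg}
Let $e=(e_1,e_2)$ be a unit vector with $\abs{e_1}<\sqrt3\abs{e_2}$, let $p_0=(x_0,y_0)\in\TT\times\TT$, and let $V\in\RR^2$. There is a finite-dimensional subspace $\mathcal N\subset L^2_x$ such that, for any bounded intervals $I,J$ of positive length, the solutions with $u_0\in L^2_x$ satisfy
\[
\int_I\int_J\abs{u(p_0+se+tV,t)}^2\,ds\,dt\asymp\dist(u_0,\mathcal N)^2.
\]
If $e_1/e_2$ is irrational, then $\mathcal N=\{0\}$. If $e=(0,1)$ and $V=0$, then $\mathcal N$ is spanned by $\sin(x-x_0)$.
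\end{theorem}

The trace is defined first for trigonometric polynomials and then by continuity.

\begin{remark}
The kernel cannot be omitted: $\sin(x-x_0)$ is a stationary solution that vanishes for $x=x_0$. The lower bound for a vertical circle stated in \cite[Theorem 1.1]{CKP} therefore needs a finite-dimensional correction.
\end{remark}

For Problems $\mathcal B$ and $\mathcal C$ we consider the equation
\begin{equation}\label{ctrl}
z_t+z_x+z_{xxx}+z_{xyy}=g,\qquad z(0)=z_0.
\end{equation}

\begin{theorem}\label{tctrl}
Let $T>0$, and let $E\subset\TT\times\TT\times(0,T)$ have positive measure.
\begin{enumerate}[\upshape(i)]
\item For any $z_0,z_T\in L^2_x$ there is a bounded function $v$, vanishing outside $E$, such that the solution of \eqref{ctrl} with $g=\Pi v$ satisfies $z(T)=z_T$. Moreover, $\norm{v}_{L^\infty}\le C_E(\norm{z_0}+\norm{z_T})$.
\item If \eqref{slices} holds, then for any $z_0,z_T\in L^2(\TT\times\TT)$ there is $g\in L^2$, vanishing outside $E$, such that $z(T)=z_T$.
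\end{enumerate}
\end{theorem}

\begin{theorem}\label{tstab}
Let $\Omega\subset\TT\times\TT$ have positive measure, and let $\gamma>0$. There are a bounded operator $F:L^2_x\to L^2(\Omega)$ and a constant $C$ such that the solutions of \eqref{ctrl} with $g=\Pi(1_\Omega Fz)$ and $z_0\in L^2_x$ satisfy $\norm{z(t)}\le Ce^{-\gamma t}\norm{z_0}$ for all $t\ge0$.
\end{theorem}

\subsection{Structure of the article}

Section \ref{s2} describes the frequencies of the solutions, and Section \ref{s3} collects the tools. Theorem \ref{tL3} is proved in Sections \ref{s4} and \ref{s5}. We let $K$ be the best constant for a finite set of frequencies and show that $K\le CK^{1-\delta}$. For this purpose the integer frequencies are regarded as $7$-adic numbers. The benefit is that the Hessian of the dispersion relation, which degenerates along two real lines, degenerates only at the origin over $\QQ_7$. Section \ref{s6} proves Theorems \ref{tmain} and \ref{tall}, Section \ref{s7} proves Theorem \ref{tseg}, and Section \ref{s8} proves the control results. Section \ref{s9} lists some open questions.

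Several ideas are borrowed. The use of $q$-adic fields in discrete restriction and the analysis of square functions scale by scale appear in \cite{GLY} and \cite{GMW}. The passage between linear and multilinear estimates is in the spirit of Bourgain and Guth \cite{BG}. Separating two pieces of a saddle in both asymptotic directions is a known device; see Demeter and Wu \cite{DW}. The principal new ingredient is the bilinear estimate of Section \ref{s4}, in which the scales are chosen according to the mass of the solution.

\section{Well-posedness and eigenfunction expansions}\label{s2}

Equation \eqref{zk} generates a unitary group on $L^2(\TT\times\TT)$, given by
\begin{equation}\label{series}
u(x,y,t)=\sum_{m,n\in\ZZ}c_{m,n}e^{i(mx+ny+\omega(m,n)t)},\qquad \omega(m,n)=m^3+mn^2-m.
\end{equation}
The solutions are $2\pi$-periodic in time, so we regard them as functions on $\TT^3$. Those with data in $L^2_x$ form the closed subspace $\mathcal H\subset L^2(\TT^3)$ of functions with frequencies in
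\[
\Lambda=\{(m,n,\omega(m,n)):(m,n)\in\ZZ^*\times\ZZ\}.
\]
We write $\xi=(m,n)$ and $P_0(\xi)=m^3+mn^2$. The next lemma sharpens the fact, proved in \cite{CKP}, that $\Lambda$ is sparse.

\begin{lemma}\label{lcluster}
For every $R>0$ there is a finite set $\Lambda_0\subset\Lambda$ such that each point of $\Lambda\setminus\Lambda_0$ has at most one other point of $\Lambda$ within distance $R$.
\end{lemma}

\begin{proof}
Otherwise there are distinct nonzero vectors $h,h'\in\ZZ^2$ and infinitely many $\xi\in\ZZ^*\times\ZZ$ along which $\omega(\xi+h)-\omega(\xi)$ and $\omega(\xi+h')-\omega(\xi)$ stay bounded. If $h$ and $h'$ are independent, Taylor's formula gives $\nabla P_0(\xi)=O(\abs\xi)$. This is impossible because $\partial_mP_0\ge\abs\xi^2$.

If $h=(k,\ell)$ and $h'$ are parallel, consider the polynomial $s\mapsto\omega(\xi+sh)-\omega(\xi)$. It has no constant term, its cubic coefficient is fixed, and it stays bounded at two distinct nonzero points. Its other two coefficients are therefore bounded:
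\[
k(3m^2+n^2)+2\ell mn=O(1),\qquad (3k^2+\ell^2)m+2k\ell n=O(1).
\]
If $k=0$, then $m$ and $mn$ are bounded, which leaves finitely many $\xi$ because $m\neq0$. If $k\ne0$, a limit point of $\xi/\abs\xi$ annihilates both forms. Thus the first form vanishes at $(-2k\ell,3k^2+\ell^2)$. But its value there is $3k(3k^2-\ell^2)(k^2+\ell^2)\neq0$.
\end{proof}

\section{A short review of Ingham type and martingale inequalities}\label{s3}

For the segments we use a special case of a theorem of Kahane \cite{Kah}; see also \cite[Theorem 8.1 and Proposition 8.4]{KL} and \cite[Section 3]{CKP}.

\begin{theorem}\label{tkah}
Let $\Sigma\subset\RR^2$ be uniformly separated. Assume that for every $R>0$ it is the union of a finite set and of two sets in each of which distinct points are at distance at least $R$. Then, for every nonempty bounded open set $U\subset\RR^2$,
\[
\int_U\Big|\sum_{\sigma\in\Sigma}a_\sigma e^{i\sigma\cdot w}\Big|^2dw\asymp\sum_{\sigma\in\Sigma}\abs{a_\sigma}^2.
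\]
\end{theorem}

From here to the end of Section \ref{s5}, $q=7$, and $A\lesssim B$ means $A\le CB$ with an absolute constant. We denote by $\abs{\cdot}_q$ the absolute value of $\QQ_q$ and by $\norm\cdot_q$ the maximum norm of a vector. A congruence without a modulus is taken modulo $q$.

Give the additive group $\QQ_q^3$ the discrete topology, and let $G$ be its compact dual. Integrals are taken over $G$ with respect to the Haar probability measure. Each \emph{frequency} $h\in\QQ_q^3$ defines a character $e_h$ of $G$, and a \emph{trigonometric polynomial} is a finite linear combination of characters.

For a subgroup $\Gamma\subset\QQ_q^3$, let $\EE_\Gamma$ be the average over the annihilator $\Gamma^\perp\subset G$. This is a conditional expectation; it keeps the frequencies in $\Gamma$ and removes the others. We write $\EE_k$ when $\Gamma=q^k\ZZ_q^3$, so that $\EE_{k+1}\EE_k=\EE_{k+1}$.

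Let $\Gamma_0\subset\dots\subset\Gamma_n$ be subgroups, and let $p\in\{3/2,3\}$. Doob's inequality states that
\[
\int\max_j\abs{\EE_{\Gamma_j}F}^p\lesssim\int\abs F^p.
\]
Burkholder's inequality \cite{Bur} states that if $F_j$ has its frequencies in $\Gamma_j\setminus\Gamma_{j-1}$, then
\[
\int\Big|\sum_{j=1}^nF_j\Big|^p\lesssim\int\Big(\sum_{j=1}^n\abs{F_j}^2\Big)^{p/2}.
\]

The next lemma is a non-Archimedean form of the trilinear Kakeya inequality of \cite{BCT}. The proof is Guth's induction on scales \cite{Guth}, which loses nothing in this setting.

\begin{lemma}\label{lLW}
Let $\ell_1,\ell_2,\ell_3$ be independent linear forms on $\QQ_q^3$, and let $F_1,F_2,F_3\ge0$ be trigonometric polynomials. Assume that every nonzero frequency $h$ of $F_i$ satisfies $\abs{\ell_i(h)}_q<\max_j\abs{\ell_j(h)}_q$. Then
\[
\int(F_1F_2F_3)^{1/2}\le\prod_{i=1}^3\Big(\int F_i\Big)^{1/2}.
\]
\end{lemma}

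\begin{proof}
After an automorphism we may assume that $\ell_i(h)=h_i$. Put $\Gamma_k=q^k\ZZ_q^3$. The frequencies of $\EE_kF_i$ lie in $\Gamma_k$ and satisfy $h_i\in q^{k+1}\ZZ_q$. On each coset of $\Gamma_{k+1}^\perp$, the function $\EE_kF_i$ is therefore a function on $\Gamma_{k+1}^\perp/\Gamma_k^\perp\simeq(\ZZ/q\ZZ)^3$ that does not depend on the $i$th coordinate. The Loomis--Whitney inequality on this finite cube gives
\[
\EE_{k+1}\prod_i(\EE_kF_i)^{1/2}\le\prod_i(\EE_{k+1}F_i)^{1/2}.
\]
Integrate and iterate. For $k$ near $-\infty$ we have $\EE_kF_i=F_i$, and for $k$ near $+\infty$ we have $\EE_kF_i=\int F_i$.
\end{proof}

We also need a case of Lenglart's domination inequality \cite{Len}.

\begin{lemma}\label{lLen}
Let $Z_1,\dots,Z_N$ and $a_1,\dots,a_{N-1}$ be bounded nonnegative functions. Assume that $Z_N\le1$, $\EE_{k+1}a_k=a_k$ and $\EE_{k+1}Z_k\le Z_{k+1}+a_k$. Then $\int Z_1^{3/4}\le5\int A^{3/4}$, where $A=1+\sum a_k$.
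\end{lemma}

\begin{proof}
For $\lambda>0$, let $\chi_k$ be the indicator of $\{1+\sum_{j\ge k}a_j\le\lambda\}$. Then $\EE_{k+1}\chi_k=\chi_k\le\chi_{k+1}$, so $\int\chi_kZ_k\le\int\chi_{k+1}Z_{k+1}+\int\chi_ka_k$. Summing over $k$ gives $\int\chi_1Z_1\le\int\min(A,\lambda)$. Hence
\[
\abs{\{Z_1>\lambda\}}\le\abs{\{A>\lambda\}}+\lambda^{-1}\int\min(A,\lambda).
\]
Integrating against $d(\lambda^{3/4})$ gives the result.
\end{proof}

\section{A bilinear estimate}\label{s4}

Let $P$ be a polynomial in $\xi=(a,b)$ over $\QQ_q$, and let $S\subset\QQ_q^2$ be finite and nonempty. For $A\subset S$, let $\mathcal P(A)$ be the span of the characters $e_{(\xi,P(\xi))}$ with $\xi\in A$. For $f\in\mathcal P(S)$, let $f_U$ be the part of $f$ with $\xi\in U$. We call $f$ \emph{normalized} if $\int\abs f^2=1$, and we set
\[
K=K(P,S)=\max\Big\{\int\abs f^3: f\in\mathcal P(S)\text{ normalized}\Big\}\in[1,\infty).
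\]
By Minkowski's inequality, every finite sum $H$ of functions $\abs f^2$ with $f\in\mathcal P(S)$ satisfies
\begin{equation}\label{K}
\int H^{3/2}\le K\Big(\int H\Big)^{3/2}.
\end{equation}

A \emph{change of coordinates} consists of an invertible affine substitution in $\xi$, the multiplication of $P$ by a nonzero constant, and the addition of an affine function to $P$. It acts on the frequencies by an affine bijection of $\QQ_q^3$. It therefore preserves $K$, as well as the joint distribution of the moduli of elements of $\mathcal P(S)$.

\begin{definition}
A pair $(A_1,A_2)$ of subsets of $S$ is \emph{admissible} if the following holds after a change of coordinates. The coefficients of $P$ lie in $\ZZ_q$, and $A_i\subset\zeta_i+q\ZZ_q^2$ with $\zeta_i\in\ZZ_q^2$. The vector $\mathbf n=\nabla P(\zeta_2)-\nabla P(\zeta_1)$ is nonzero modulo $q$. Finally, there is $w\in\ZZ_q^2$ with $\mathbf n\cdot w\equiv0$ such that $P''(\zeta_1)(w,w)$ and $P''(\zeta_2)(w,w)$ are not both zero modulo $q$.
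\end{definition}

\begin{proposition}\label{pbil}
If $(A_1,A_2)$ is admissible and $f_i\in\mathcal P(A_i)$ are normalized, then
\[
\int\abs{f_1f_2}^{3/2}\lesssim K^{1-\delta},\qquad\delta=1/1800.
\]
\end{proposition}

We prepare the proof with some notation and two lemmas. After exchanging the indices if necessary, making a substitution in $GL_2(\ZZ_q)$ and subtracting a linear form, we may assume that
\begin{equation}\label{normal}
\nabla P\equiv(0,0)\text{ on }A_1,\qquad\nabla P\equiv(0,1)\text{ on }A_2,\qquad P_{aa}\not\equiv0\text{ on }A_1.
\end{equation}
Put $f=f_1+f_2$ and $\mu(U)=\int\abs{f_U}^2$. For $k\ge1$ let
\[
H_k(U)=\EE_k\abs{f_U}^2=\sum_\theta\abs{f_{U\cap\theta}}^2,
\]
where $\theta$ runs over the residue classes of $\ZZ_q^2$ modulo $q^k$. The function $H_k(U)$ is additive over disjoint unions of such classes.

Fix $N\ge2$ so large that the points of $A_1\cup A_2$ are distinct modulo $q^N$. Then $H_N(U)=\mu(U)$. By Doob's inequality and \eqref{K}, the function $M=\max_{1\le k\le N}(H_k(A_1)+H_k(A_2))$ satisfies $\int M^{3/2}\lesssim K$.

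For $v=(\sigma,c)\in(q\ZZ_q)^2$ put $g_v=P_a+\sigma P_b-c$. This function vanishes where the direction $(1,\sigma,c)$ is tangent to the graph of $P$. A \emph{node of level $k$}, $1\le k\le N$, is a class $B$ of $(q\ZZ_q)^2$ modulo $q^k$. Choosing any $v\in B$, we set
\[
R_i(B)=\{\xi\in A_i:g_v(\xi)\equiv0\bmod q^k\},\qquad \nu(B)=\mu(R_1(B))\,\mu(R_2(B)),
\]
\[
X_B=H_k(R_1(B)),\qquad Y_B=H_k(R_2(B)).
\]
The set $R_i(B)$ is the trace on $A_i$ of a union of classes modulo $q^k$. The nodes form a tree under inclusion. At its root, $R_i(B)=A_i$ and $X_BY_B=\abs{f_1f_2}^2$.

The children of a node $B$ of level $k<N$ are the classes $B_{ij}$ of $v+q^k(i-j,i)$, where $0\le i,j<q$. By \eqref{normal},
\begin{align*}
R_1(B_{ij})&=R_1^i:=\{\xi\in A_1:g_v(\xi)\equiv q^ki\bmod q^{k+1}\},\\
R_2(B_{ij})&=R_2^j:=\{\xi\in A_2:g_v(\xi)\equiv q^kj\bmod q^{k+1}\}.
\end{align*}
We call these $2q$ sets the \emph{strips} of $B$. They partition $R_1(B)$ and $R_2(B)$, so $\nu$ is additive on the tree. A function \emph{belongs to} a strip $R$ of $B$ if it is a finite sum of terms $\abs{f_U}^2$, with each $U\subset R$ contained in one class modulo $q^{k+1}$. For instance, $X_{B'}$ belongs to $R_1^i$ for every node $B'\subset B_{ij}$.

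\begin{lemma}\label{ltri}
Let $F_1,F_2,F_3$ belong to three different strips of a node, not all on the same side $A_1$ or $A_2$. Then $\int(F_1F_2F_3)^{1/2}\le\prod_i(\int F_i)^{1/2}$.
\end{lemma}

\begin{proof}
Let $k$ be the level of the node, and let $v=(\sigma,c)$ be a point of it. We use the frequency coordinates
\[
z_1=q^kh_1,\qquad z_2=h_2-\sigma h_1,\qquad z_3=h_3-ch_1.
\]
The frequencies under consideration have the form $h=(\xi'-\xi,P(\xi')-P(\xi))$, with $\xi'\equiv\xi\bmod q^{k+1}$. Taylor's formula gives
\[
z_3=q^{-k}g_v(\xi)z_1+P_b(\xi)z_2+r,\qquad\abs r_q\le\norm{(h_1,h_2)}_q^2\le q^{-1}\norm z_q.
\]
Hence $\abs{z_3-iz_1}_q\le q^{-1}\norm z_q$ for the strip $R_1^i$, and $\abs{z_3-jz_1-z_2}_q\le q^{-1}\norm z_q$ for the strip $R_2^j$. The three linear forms attached to our strips have determinant $\pm(i-i')$ or $\pm(j-j')$, which is a unit. The largest of their absolute values is thus $\norm z_q$, and Lemma \ref{lLW} applies.
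\end{proof}

The second lemma shows that strips of small mass contribute little, even when their levels are very different.

\begin{lemma}\label{lmax}
If the nodes $B_1,\dots,B_n$ satisfy $\mu(R_1(B_l))\le\eps$, then
\[
\int\max_lX_{B_l}^{3/2}\lesssim\log^{5/2}(n+1)\,\eps^{1/2}K.
\]
The same holds with $R_2$ and $Y$ in place of $R_1$ and $X$.
\end{lemma}

\begin{proof}
Number the nodes so that their levels satisfy $k_1\le\dots\le k_n$. Choose $(\sigma_l,c_l)\in B_l$ and put $U_l=R_1(B_l)$.

These sets divide $A_1$ into at most $n^2+1$ atoms. Indeed, let $l$ be the last index with $\xi\in U_l$. For $l'<l$, we have $\xi\in U_{l'}$ exactly when
\[
(\sigma_{l'}-\sigma_l)P_b(\xi)\equiv c_{l'}-c_l\bmod q^{k_{l'}}.
\]
This condition is either impossible or says that $P_b(\xi)$ lies in a certain ball. Two balls of $\ZZ_q$ are nested or disjoint, so at most $l$ patterns occur for a given $l$.

Order the atoms lexicographically, according to membership in $U_1,U_2,\dots$. We use the Rademacher--Menshov decomposition for this order. There are $J\lesssim\log(n+1)$ generations of dyadic intervals, and each interval is a disjoint union of at most $2J$ dyadic ones. Summing over all dyadic intervals $W$ of positive mass, put
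\[
\Phi=\sum_W\mu(W)^{-1/2}\abs{f_W}^3,\qquad\text{so that}\quad\int\Phi\le K\sum_W\mu(W)\le JK.
\]
The set $U_l$ is a disjoint union of atoms $V$ of the coarser algebra generated by $U_1,\dots,U_l$. Each $V$ is an interval for our order, and it is also the trace of a union of classes modulo $q^{k_l}$. Therefore
\[
X_{B_l}=\EE_{k_l}\sum_V\abs{f_V}^2\le2J\,\EE_{k_l}\sum_W\abs{f_W}^2,
\]
where the last sum is over disjoint dyadic intervals contained in $U_l$. By H\"older's inequality this sum is at most $\eps^{1/3}\Phi^{2/3}$. Doob's inequality completes the proof. The argument for $A_2$ is identical.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pbil}]
\emph{Step 1: stopping the tree.} Fix $0<\eta\le1/q$. Call a node \emph{heavy} if $\nu(B)\ge\eta$. Call it \emph{terminal} if its parent is heavy but it is not. The terminal nodes are pairwise disjoint. At most $1/\eta$ heavy nodes have no heavy child, and the paths from the root to these nodes cover all heavy nodes. We call these paths \emph{chains}.

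Let $Z_k$ be the sum of $X_BY_B$ over the heavy nodes of level $k$. Then $Z_1=\abs{f_1f_2}^2$ and $Z_N\le1$. For a node of level $k<N$ put
\[
X_B'=\EE_{k+1}X_B,\qquad Y_B'=\EE_{k+1}Y_B,\qquad C_B=\EE_{k+1}\big[(X_B-X_B')(Y_B-Y_B')\big].
\]
We have $\EE_{k+1}(X_BY_B)=X_B'Y_B'+C_B$ and $X_B'Y_B'=\sum_{i,j}X_{B_{ij}}Y_{B_{ij}}$. Lemma \ref{lLen} therefore gives
\begin{equation}\label{split}
\int\abs{f_1f_2}^{3/2}\lesssim1+\int\Big(\sum_{B\text{ heavy, level}<N}\abs{C_B}\Big)^{3/4}+\int\Big(\sum_{B\text{ terminal}}X_BY_B\Big)^{3/4}.
\end{equation}

\emph{Step 2: a trilinear quantity along a chain.} Fix a chain. If its last node has level less than $N$, append a child of that node for which $\nu$ is largest. We obtain nodes $B_1\supset\dots\supset B_l$, each with $\nu(B_k)\ge\eta/q^2$.

For $k<l$, the \emph{side strips} of $B_k$ are its strips other than $R_1(B_{k+1})$ and $R_2(B_{k+1})$. All side strips of the chain are pairwise disjoint. For a side strip $R$ of $B_k$ put $x_R=H_{k+1}(R)$, and let
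\[
\Theta=M+\sum_Rx_R.
\]
Then $\Theta>0$, and $\int\Theta^{3/2}\lesssim K$ by \eqref{K}.

Let $R\subset A_1$ be a side strip of $B_k$. Put $y_R=Y'_{B_k}$ and
\[
F_R=(X'_{B_k}-x_R)+\sum_{R'}x_{R'},
\]
where $R'\subset A_1$ runs over the side strips of the nodes $B_{k'}$ with $k'>k$. Then $y_R\le\Theta$, $F_R\le\Theta$, $\int y_R\le1$ and $\int F_R\le2$. The function $F_R$ is a sum of $q-1$ functions belonging to the strips $R_1^i\neq R$ of $B_k$. Likewise, $y_R$ is a sum of $q$ functions belonging to the strips $R_2^j$. Lemma \ref{ltri} yields $\int(x_RF_Ry_R)^{1/2}\lesssim\mu(R)^{1/2}$. By the Cauchy--Schwarz inequality and \eqref{K},
\[
\int x_R(F_Ry_R)^{1/4}\le\Big(\int(x_RF_Ry_R)^{1/2}\Big)^{1/2}\Big(\int x_R^{3/2}\Big)^{1/2}\lesssim K^{1/2}\mu(R).
\]
This bound is linear in $\mu(R)$, so it can be summed however long the chain is:
\begin{equation}\label{T}
\mathcal T:=\sum_{R\subset A_1}x_R(F_Ry_R)^{1/4}\quad\text{satisfies}\quad\int\mathcal T\lesssim K^{1/2}.
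\end{equation}

\emph{Step 3: the covariances.} Let $B=B_k$ with $k<l$. The function $X_B-X_B'$ is the sum of the products $f_\theta\overline{f_{\theta'}}$ over the pairs of distinct classes modulo $q^{k+1}$ in $R_1(B)$ that are congruent modulo $q^k$. By \eqref{normal}, its frequencies have the form $q^kh$ with $h\in\ZZ_q^3$ and $h_3\equiv0$. Those of $Y_B-Y_B'$ have the form $q^kh'$ with $h_3'\equiv h_2'$.

A product of two such terms survives $\EE_{k+1}$ only if $h+h'\equiv0$, and this forces $h_2\equiv0$. Thus $C_B=\EE_{k+1}[D(Y_B-Y_B')]$, where $D$ is the sum over the pairs with $\theta-\theta'\equiv(q^ks,0)\bmod q^{k+1}$ and $s\not\equiv0$. For such a pair,
\[
g_v(\theta)-g_v(\theta')\equiv q^ksP_{aa}\not\equiv0\bmod q^{k+1}.
\]
So $\theta$ and $\theta'$ lie in different strips, at least one of which is a side strip. Each $\theta$ has fewer than $q$ partners. The Cauchy--Schwarz inequality gives
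\[
\abs D^2\lesssim\sum_{R}x_RF_R,
\]
with $R\subset A_1$ running over the side strips of $B_k$. The right side is invariant under $\EE_{k+1}$.

Next, $0\le Y_B\le q^2Y_B'$, again by the Cauchy--Schwarz inequality. Taylor's formula for $s\mapsto s^{3/2}$ at the point $Y_B'$ then gives
\[
\EE_{k+1}\abs{Y_B-Y_B'}^2\lesssim(Y_B')^{1/2}W_k,\qquad W_k:=\EE_{k+1}\big(Y_B^{3/2}\big)-(Y_B')^{3/2}\ge0.
\]
Since $Y'_{B_k}\ge Y_{B_{k+1}}$, the sum $W=\sum_{k<l}W_k$ satisfies $\int W\le\int Y_{B_1}^{3/2}\le K$. Using $F_R^{3/4}y_R^{1/4}\le\Theta$, we obtain
\[
\sum_{k<l}\abs{C_{B_k}}\lesssim\Big(\sum_{R\subset A_1}x_RF_Ry_R^{1/2}\Big)^{1/2}W^{1/2}\le(\mathcal T\Theta W)^{1/2}.
\]
By H\"older's inequality and \eqref{T},
\[
\int(\mathcal T\Theta W)^{3/8}\le\Big(\int\mathcal T\Big)^{3/8}\Big(\int\Theta^{3/2}\Big)^{1/4}\Big(\int W\Big)^{3/8}\lesssim K^{13/16}.
\]
Summing over the chains, we see that the middle term on the right of \eqref{split} is $\lesssim\eta^{-1}K^{13/16}$.

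\emph{Step 4: terminal nodes with a very light strip.} Suppose that $B$ is terminal and $\mu(R_1(B))<\eta^8$. Since $\eta^8<\eta/q^2$, the set $R_1(B)$ is a side strip of any chain through the parent of $B$. The sum of $X_BY_B$ over all such nodes is therefore at most the sum over the chains of
\[
I=\sum_Rx_Ry_R,
\]
where $R\subset A_1$ now runs over the side strips with $\mu(R)<\eta^8$.

Order these strips by increasing level, and put $w_R=x_Ry_R/\Theta\le x_R$. The terms that come after $w_R$ have sum at most $F_R$. Telescoping the inequality $(w+s)^{3/2}-s^{3/2}\lesssim w^{3/2}+ws^{1/2}$ gives
\[
(I/\Theta)^{3/2}\lesssim\sum_Rx_R^{3/2}+\sum_Rx_R\frac{y_R}{\Theta}F_R^{1/2}\le\sum_Rx_R^{3/2}+\mathcal T.
\]
By \eqref{K} and \eqref{T}, the right side has integral $\lesssim\eta^4K+K^{1/2}$. Consequently
\[
\int I^{3/4}\le\Big(\int(I/\Theta)^{3/2}\Big)^{1/2}\Big(\int\Theta^{3/2}\Big)^{1/2}\lesssim\eta^2K+K^{3/4}.
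\]
Steps 2 and 4 do not use the condition on $P_{aa}$, so they also apply with the two sides exchanged. Summing over the chains, we find that the terminal nodes with $\min_i\mu(R_i(B))<\eta^8$ contribute $\lesssim\eta K+\eta^{-1}K^{3/4}$ to \eqref{split}.

\emph{Step 5: the other terminal nodes.} These satisfy $\nu(B)\ge\eta^{16}$, so there are at most $\eta^{-16}$ of them. With sums and maxima restricted to these nodes,
\[
\Big(\sum_BX_BY_B\Big)^{3/4}\le\max_B(X_BY_B)^{3/4}+\sum_{B\ne B'}(X_BY_BX_{B'}Y_{B'})^{3/8}.
\]
For each $B$, one of the two masses $\mu(R_i(B))$ is less than $\eta^{1/2}$. We use Lemma \ref{lmax} for the corresponding factor and bound the other factor by $M$. The Cauchy--Schwarz inequality gives
\[
\int\max_B(X_BY_B)^{3/4}\lesssim\log^{5/4}(1/\eta)\,\eta^{1/8}K\lesssim\eta^{1/9}K.
\]
Two distinct terminal nodes $B,B'$ lie in distinct children of their last common ancestor, with indices $(i,j)$ and $(i',j')$. If $i\ne i'$, Lemma \ref{ltri} applies to $X_B,X_{B'},Y_B$, and
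\[
\int(X_BY_BX_{B'}Y_{B'})^{3/8}\le\Big(\int(X_BX_{B'}Y_B)^{1/2}\Big)^{3/4}\Big(\int Y_{B'}^{3/2}\Big)^{1/4}\le K^{1/4}.
\]
The case $j\ne j'$ is symmetric.

Collecting all terms, we get $\int\abs{f_1f_2}^{3/2}\lesssim\eta^{1/9}K+\eta^{-32}K^{13/16}$. It remains to take $\eta=q^{-1}K^{-1/200}$.
\end{proof}

\section{The $L^3$ estimate}\label{s5}

We shall deduce Theorem \ref{tL3} from the following statement.

\begin{proposition}\label{pcubic}
Let $P=Q+\Psi$, where $Q$ is a binary quadratic form over $\ZZ_q$ whose discriminant is a unit, and $\Psi$ is a cubic form with coefficients in $q\ZZ_q$. Let $S\subset\ZZ_q^2$ be finite and nonempty, and assume that $P$ is not affine on any line through two points of $S$. Then $K(P,S)\lesssim1$.
\end{proposition}

Two lemmas reduce this to Proposition \ref{pbil}. Call an ultrametric $d$ on $S$ \emph{regular} if it has the following two properties.
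\begin{itemize}
\item For each $\xi\in S$ there are subgroups $\Gamma(r)\subset\QQ_q^2$, increasing with $r>0$, such that the closed ball of radius $r$ about $\xi$ is $S\cap(\xi+\Gamma(r))$.
\item Each closed ball of radius $r$ is the union of at most $q^2$ open balls of radius $r$.
\end{itemize}
Two nonempty subsets of $S$ are \emph{$d$-separated} if both have diameter smaller than the distance between them.

Let $\mathcal F$ be a family of pairs of nonempty subsets of $S$ that is stable under exchanging the two sets and under passing to nonempty subsets. Its $d$-separated members form a family $\mathcal F_d$ of the same kind. Let $\beta(\mathcal F)$ be the maximum of $\int\abs{f_1}^2\abs{f_2}$ over normalized $f_i\in\mathcal P(A_i)$ with $(A_1,A_2)\in\mathcal F$. For the empty family we put $\beta=0$.

\begin{lemma}\label{lred}
If $d$ is regular, then $\beta(\mathcal F)\lesssim1+(K\beta(\mathcal F_d))^{1/2}$.
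\end{lemma}

\begin{proof}
Let $f_1,f_2$ attain $\beta=\beta(\mathcal F)$, and give $U\subset S$ the mass $\int\abs{(f_2)_U}^2$. If a single point has mass greater than $1/2$, splitting off its term from $f_2$ gives $\beta\le1+\beta/\sqrt2$, and we are done.

Otherwise take a minimal ball of mass greater than $1/2$. It is the union of at most $q^2$ smaller balls, and one of these has mass in $[1/(2q^2),1/2]$. Write this ball as $V=\{d(\xi_0,\cdot)\le r_0\}$ with $r_0>0$. Split $f_i=f_i'+f_i''$ into its parts inside and outside $V$. Then
\[
\abs{f_1}^2\abs{f_2}\le\abs{f_1'}^2\abs{f_2'}+\abs{f_1''}^2\abs{f_2''}+2(\abs{f_1'}+\abs{f_1''})(\abs{f_1'f_2''}+\abs{f_1''f_2'}).
\]
The first two terms together have integral at most $\beta\,(1-1/(2q^2))^{1/2}$, and can be absorbed. By H\"older's inequality it remains to prove that
\begin{equation}\label{cross}
\int\abs{\varphi\psi}^{3/2}\lesssim\beta(\mathcal F_d)^{3/4}K^{1/4}
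\end{equation}
for $(\varphi,\psi)=(f_2'',f_1')$ and for $(\varphi,\psi)=(f_1'',f_2')$.

Let $r_1<r_2<\cdots$ be the distances from $\xi_0$ to the points outside $V$, and let $\varphi_j$ be the part of $\varphi$ at distance $r_j$. The frequencies of $\varphi_j\overline\psi$ lie in $(\Gamma(r_j)\setminus\Gamma(r_{j-1}))\times\QQ_q$, so Burkholder's inequality applies to the sum of these products.

Split $\varphi_j$ further into at most $q^2$ pieces $\varphi_{j,l}$, carried by open balls of radius $r_j$. Each of these balls is $d$-separated from $V$. Hence $W=\sum_{j,l}\abs{\varphi_{j,l}}^2$ satisfies $\int W\abs\psi\le\beta(\mathcal F_d)$, and
\[
\int\abs{\varphi\psi}^{3/2}\lesssim\int(W\abs\psi^2)^{3/4}\le\Big(\int W\abs\psi\Big)^{3/4}\Big(\int\abs\psi^3\Big)^{1/4}.
\]
This proves \eqref{cross}.
\end{proof}

\begin{lemma}\label{lgeo}
Under the assumptions of Proposition \ref{pcubic}, there are regular ultrametrics $d_+,d_-$ on $S$ such that every pair that is separated for both of them is admissible.
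\end{lemma}

\begin{proof}
Let $Q_\xi$ be the quadratic part of the Taylor expansion of $P$ at $\xi\in\ZZ_q^2$. Its coefficients are congruent to those of $Q$.

\emph{First case: $Q$ has no nontrivial zero modulo $q$.} Take $d_\pm(\xi,\xi')=\norm{\xi-\xi'}_q$, which is regular. Given a separated pair, choose $\xi_i\in A_i$ and $s\in\ZZ_q$ with $\abs s_q=\norm{\xi_2-\xi_1}_q$. Substitute $\xi=\xi_1+s\zeta$, remove the affine part of $P$, and divide by $s^2$. The new polynomial is congruent to $Q$, and $A_i\subset\zeta_i+q\ZZ_q^2$ with $\zeta_1=0$ and $\zeta_2\not\equiv0$. Then $\mathbf n\equiv\nabla Q(\zeta_2)\not\equiv0$, and $Q(w)\not\equiv0$ for every $w\not\equiv0$. The pair is admissible.

\emph{Second case: $Q$ has a nontrivial zero modulo $q$.} After a substitution in $GL_2(\ZZ_q)$ we may assume that $Q\equiv ab$. By Hensel's lemma, $t\mapsto Q_\xi(1,t)$ is an isometry of $q\ZZ_q$ onto itself. Let $t_\xi$ be its zero, so that $(1,t_\xi)$ is an asymptotic direction, and let $\kappa_\xi=\Psi(1,t_\xi)$. For $\xi'=\xi+h\in\ZZ_q^2$ put
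\[
h^*=h_2-t_\xi h_1,\qquad d_+(\xi,\xi')=\max(\abs{h^*}_q,\abs{\kappa_\xi h_1^2}_q).
\]
Define $d_-$ in the same way, with the two coordinates exchanged. Then
\begin{equation}\label{maxd}
\max(d_+,d_-)(\xi,\xi')=\norm h_q.
\end{equation}

We check that $d_+$ is a regular ultrametric. Since
\[
Q_{\xi'}(1,t_\xi)=h\cdot\nabla\Psi(1,t_\xi)=3\kappa_\xi h_1+\Psi_b(1,t_\xi)h^*,
\]
we have
\begin{equation}\label{var}
\abs{t_{\xi'}-t_\xi}_q\le\max(\abs{\kappa_\xi h_1}_q,\abs{h^*}_q),\qquad\abs{\kappa_{\xi'}}_q\le\max(\abs{\kappa_\xi}_q,\abs{h^*}_q).
\end{equation}
Let $\xi''=\xi+k$, and suppose that $d_+(\xi,\xi')\le r$ and $d_+(\xi,\xi'')\le r$. Put $\rho=\max(\abs{h_1}_q,\abs{k_1}_q)\le1$, so that $\abs{\kappa_\xi}_q\rho^2\le r$. By \eqref{var},
\[
d_+(\xi',\xi'')\le\max\big(\abs{k^*-h^*}_q,\ \abs{t_{\xi'}-t_\xi}_q\,\rho,\ \abs{\kappa_{\xi'}}_q\,\rho^2\big)\le r.
\]
This gives symmetry, on taking $\xi''=\xi$, and the ultrametric inequality. If $d_+(\xi,\xi')=0$ and $\xi\ne\xi'$, then $P$ is affine on the line through these points. This cannot happen for points of $S$.

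The closed ball of radius $r$ about $\xi$ in $\ZZ_q^2$ is $\xi+\Gamma$, where $\Gamma$ is a $\ZZ_q$-module of rank two. This module is the same for every center of the ball, and each of the $q^2$ cosets of $q\Gamma$ in the ball lies in an open ball of radius $r$. So $d_+$ is regular on $S$, and likewise $d_-$.

Now let $(A_1,A_2)$ be separated for both metrics. Choose $\xi_i\in A_i$ and put $h=\xi_2-\xi_1$. By symmetry we may assume that $\abs{h_1}_q\ge\abs{h_2}_q$. Choose $s\in\ZZ_q$ with $\abs s_q=d_+(\xi_1,\xi_2)\le\abs{h_1}_q$, and substitute
\[
\xi=\xi_1+ah_1(1,t_{\xi_1})+bs(0,1).
\]
After removing the affine part and dividing by $h_1s$, we obtain a polynomial over $\ZZ_q$ congruent to
\[
ab+\gamma a^3,\qquad\gamma=\kappa_{\xi_1}h_1^2/s.
\]
The points $\xi_1,\xi_2$ become $\zeta_1=(0,0)$ and $\zeta_2=(1,b_0)$ with $b_0=h^*/s$. The choice of $s$ means that $(b_0,\gamma)\not\equiv(0,0)$.

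If $\xi_i+k\in A_i$, then separation and \eqref{maxd} give $\abs{k_1}_q<\abs{h_1}_q$ and $\abs{k_2-t_{\xi_i}k_1}_q<\abs s_q$. By \eqref{var} we also have $\abs{(t_{\xi_2}-t_{\xi_1})k_1}_q<\abs s_q$. Thus $A_i\subset\zeta_i+q\ZZ_q^2$ in the new coordinates.

Finally, $\mathbf n\equiv(b_0+3\gamma,1)$. For $w=(1,-b_0-3\gamma)$, the second derivatives in the direction $w$ at $\zeta_1$ and $\zeta_2$ are congruent to $-2(b_0+3\gamma)$ and $-2b_0$. They are not both zero modulo $q$, so the pair is admissible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pcubic}]
Let $\mathcal F$ be the family of all pairs, so that $K\le\beta(\mathcal F)$. Lemma \ref{lgeo}, Proposition \ref{pbil} and H\"older's inequality give $\beta((\mathcal F_{d_+})_{d_-})\lesssim K^{1-2\delta/3}$. Two applications of Lemma \ref{lred} give $\beta(\mathcal F_{d_+})\lesssim K^{1-\delta/3}$ and then $K\lesssim K^{1-\delta/6}$. Since $K$ is finite, $K\lesssim1$.
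\end{proof}

\begin{proof}[Proof of Theorem \ref{tL3}]
It suffices to treat finite sums \eqref{series}. Restricting characters to $\ZZ^3\subset\QQ_q^3$ defines a surjective homomorphism $G\to\TT^3$, which preserves Haar measure. We may therefore compute norms on $G$. A change of coordinates replaces $\omega$ by $P_0$.

Let $u_j$ be the part of $u$ on which the highest power of $q$ dividing both $m$ and $n$ is $q^j$. Burkholder's inequality for the subgroups $q^j\ZZ_q^2\times\QQ_q$, followed by Minkowski's inequality, gives
\[
\norm u_{L^3}^2\lesssim\sum_j\norm{u_j}_{L^3}^2.
\]
So it suffices to bound each $u_j$. Splitting $u_j$ into $q^2-1$ pieces, we may assume that $\xi=q^j(\xi_0+q\zeta)$, where $\xi_0=(m_0,n_0)\not\equiv0$ is fixed and $\zeta=(a,b)\in\ZZ^2$. Up to an affine function of $\zeta$,
\[
q^{-3j-2}P_0(\xi)=3m_0a^2+2n_0ab+m_0b^2+qP_0(\zeta).
\]
The discriminant $4(n_0^2-3m_0^2)$ of the quadratic part is a unit, because $3$ is not a square modulo $7$.

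Suppose that $P_0$ is affine on a line through two integer points. The direction of this line is a rational zero of $m(m^2+n^2)$, so the line is vertical. It must then be the line $m=0$, which carries no frequency of $u$. Hence Proposition \ref{pcubic} applies.
\end{proof}

\section{Observability on measurable sets}\label{s6}

With Theorem \ref{tL3} available, we can follow a known scheme. The polynomial approximation and the use of clusters are as in Burq and Zhu \cite{BZ}. The translations that handle the low frequencies are as in Niu, Wang and Xiang \cite{NWX}, who credit them to the proof of Miheev's theorem.

A bounded subset of $\TT\times\TT\times\RR$ covers its image in $\TT^3$ a bounded number of times. We may therefore assume that $E\subset\TT^3$. In this section $\norm\cdot_p$ and $\abs E$ refer to the normalized measure on $\TT^3$.

\begin{proof}[Proof of Theorem \ref{tmain}]
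The upper bound follows from Theorem \ref{tL3}. That theorem also gives a constant $C_0$ such that
\begin{equation}\label{holder}
\int_{\TT^3}\abs w\abs u^2\le C_0\norm w_3\norm u_2^2,\qquad u\in\mathcal H,\quad w\in L^3(\TT^3).
\end{equation}

\emph{High frequencies.} A nontrivial character is not constant on any set of positive measure. Together with the Riemann--Lebesgue lemma, this shows that
\[
c:=\abs E-\sup_{h\in\ZZ^3\setminus\{0\}}\abs{\widehat{1_E}(h)}>0.
\]
Consequently $\int_E\abs u^2\ge c\norm u_2^2$ whenever $u$ has at most two frequencies.

Put $\eps=c/(6C_0)$, and choose a real trigonometric polynomial $w$ with $\norm{w-1_E}_3\le\eps$. Let $R$ bound the lengths of its frequencies, and take $\Lambda_0$ from Lemma \ref{lcluster}. The set $\Lambda\setminus\Lambda_0$ splits into singletons and pairs at mutual distances greater than $R$.

Let $u$ have its frequencies in $\Lambda\setminus\Lambda_0$, and let $u=\sum u_j$ be the corresponding decomposition. By \eqref{holder},
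\[
\int w\abs u^2=\sum_j\int w\abs{u_j}^2\ge(c-C_0\eps)\norm u_2^2.
\]
Using \eqref{holder} once more, we obtain for these $u$ that
\begin{equation}\label{high}
\int_{E'}\abs u^2\ge\frac c2\norm u_2^2\qquad\text{whenever }\norm{1_{E'}-1_E}_3\le\eps.
\end{equation}

\emph{Uniqueness.} Suppose that $u\in\mathcal H$ vanishes on $E$. Choose $\tau\in\RR^3$ so that the numbers $e^{i\lambda\cdot\tau}$, $\lambda\in\ZZ^3$, are all distinct. Take it so small that $E'=\bigcap_{0\le j\le\#\Lambda_0}(E-j\tau)$ satisfies the condition in \eqref{high}. With $T_\tau u=u(\cdot+\tau)$, the function
\[
\prod_{\lambda\in\Lambda_0}(T_\tau-e^{i\lambda\cdot\tau})\,u
\]
vanishes on $E'$ and has its frequencies in $\Lambda\setminus\Lambda_0$. It is zero by \eqref{high}. By the choice of $\tau$, all frequencies of $u$ then lie in $\Lambda_0$. A trigonometric polynomial that vanishes on a set of positive measure is zero, so $u=0$.

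\emph{Conclusion.} Suppose that $u_j\in\mathcal H$, $\norm{u_j}_2=1$ and $\int_E\abs{u_j}^2\to0$. Along a subsequence, the components with frequencies in $\Lambda_0$ converge. By \eqref{high}, the remaining components then form a Cauchy sequence. The limit of $u_j$ has norm one and vanishes on $E$, which is impossible.

Thus $\norm u_2^2\le C\int_E\abs u^2$ on $\mathcal H$. Moreover, by Theorem \ref{tL3},
\[
\int_E\abs u^2\le\Big(\int_E\abs u\Big)^{1/2}\norm u_3^{3/2}\le C\Big(\int_E\abs u\Big)^{1/2}\norm u_2^{3/2}.
\]
This gives the lower bound for $p=1$, and hence for all $p\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tall}]
The upper bound is immediate. For a stationary solution $g(y)$, the integral $\int_E\abs g^2$ is a constant multiple of $\int\abs{E_y}\abs{g(y)}^2dy$. So \eqref{slices} is necessary.

Assume \eqref{slices}, and suppose that the lower bound fails. Then there are solutions $u_j=g_j(y)+v_j$, with $v_j\in\mathcal H$, such that $\norm{u_j}_2=1$ and $\int_E\abs{u_j}^2\to0$. We may assume that they converge weakly to a solution $g(y)+v$, which vanishes on $E$.

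For small $\tau$, the function $v(x+\tau,y,t)-v(x,y,t)$ belongs to $\mathcal H$ and vanishes on $E\cap(E-(\tau,0,0))$. This set has positive measure, so the function is zero by Theorem \ref{tmain}. Taking $\tau/\pi$ irrational, we get $v=0$. Thus $v_j\to0$ weakly.

Let $w$ be a trigonometric polynomial. The integral $\int wg_j\overline{v_j}$ involves only those coefficients of $v_j$ for which $m$ and $\omega(m,n)$ lie in a fixed bounded set. As $m\ne0$, there are finitely many of these, so the integral tends to zero. On the other hand, Theorem \ref{tL3} gives
\[
\int\abs{1_E-w}\abs{g_j}\abs{v_j}\le\norm{1_E-w}_6\norm{g_j}_2\norm{v_j}_3\le C\norm{1_E-w}_6,
\]
and the right side can be made arbitrarily small. Hence $\int_Eg_j\overline{v_j}\to0$, and therefore $\int_E\abs{g_j}^2+\int_E\abs{v_j}^2\to0$. By \eqref{slices} and Theorem \ref{tmain}, $\norm{u_j}_2\to0$. This is a contradiction.
\end{proof}

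\section{Observability on segments}\label{s7}

\begin{proof}[Proof of Theorem \ref{tseg}]
The trace is an exponential sum in $(s,t)$ with coefficients $c_\xi e^{i\xi\cdot p_0}$ and frequencies
\[
\phi(\xi)=(e\cdot\xi,\ \omega(\xi)+V\cdot\xi),\qquad\xi\in\ZZ^*\times\ZZ.
\]
Put $e'=(e_2,-e_1)$. The assumption on $e$ says that the quadratic form
\[
e'\cdot\nabla P_0=e_2(3m^2+n^2)-2e_1mn
\]
is definite.

For $\xi\ne\xi'$ write $h=\xi'-\xi=\alpha e+\beta e'$ and $\phi(\xi')-\phi(\xi)=(\alpha,\tau)$. The quantity $L=\int_0^1\abs{\xi+sh}^2ds$ is comparable to $\max(\abs\xi,\abs{\xi'})^2$. Integrating the gradient along the segment $[\xi,\xi']$ gives
\[
\abs\tau\ge(cL-C)\abs\beta-C(L+1)\abs\alpha,
\]
with positive constants depending only on $e$ and $V$. So there is $r_0$ such that
\begin{equation}\label{bilip}
\abs\beta\le C(\abs\alpha+\abs\tau/L)\qquad\text{if }\max(\abs\xi,\abs{\xi'})\ge r_0.
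\end{equation}

Consider such a pair with $\abs{(\alpha,\tau)}\le1$. By \eqref{bilip}, $h$ lies in a fixed finite set, and hence so does $\alpha$. If $r_0$ is large enough, then $\alpha\ne0$, since otherwise $\abs\beta=\abs h\ge1$ would contradict \eqref{bilip}. It follows that the range $\Sigma$ of $\phi$ is uniformly separated, and that $\phi(\xi)=\phi(\xi')$ can occur only in the disc $\abs\xi<r_0$.

More generally, if $\abs{(\alpha,\tau)}\le R$, then \eqref{bilip} bounds $\abs h$ and $\abs{\omega(\xi')-\omega(\xi)}$ by $CR$. By Lemma \ref{lcluster}, all but finitely many points of $\Sigma$ have at most one other point of $\Sigma$ within distance $R$. After removing a finite set, we can thus distribute $\Sigma$ between two sets with gaps at least $R$. Theorem \ref{tkah} yields
\[
\int_I\int_J\abs{u(p_0+se+tV,t)}^2\,ds\,dt\asymp\sum_{\sigma\in\Sigma}\Big|\sum_{\phi(\xi)=\sigma}c_\xi e^{i\xi\cdot p_0}\Big|^2.
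\]
Let $\mathcal N$ be the space of data for which all the inner sums vanish. Only finitely many of these sums have more than one term. So $\mathcal N$ is finite-dimensional, and the right side is comparable to $\dist(u_0,\mathcal N)^2$.

If $e_1/e_2$ is irrational, then $\phi$ is injective and $\mathcal N=\{0\}$. If $e=(0,1)$ and $V=0$, then $\phi(m,n)=(n,m^3+m(n^2-1))$. The only coincidence with $m\neq0$ is $\phi(1,0)=\phi(-1,0)$, and it produces the function $\sin(x-x_0)$.
\end{proof}

\section{Controllability and stabilization results}\label{s8}

\begin{proof}[Proof of Theorem \ref{tctrl}]
We use the classical duality argument \cite{Lions}. Let $z$ solve \eqref{ctrl} with $g=\Pi v$, where $v$ vanishes outside $E$, and let $u$ solve \eqref{zk} with $u_0\in L^2_x$. Duhamel's formula gives
\[
\langle z(T),u(T)\rangle-\langle z_0,u_0\rangle=\int_Ev\overline u.
\]
By Theorem \ref{tmain} with $p=1$, the antilinear form
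\[
u|_E\longmapsto\langle z_T,u(T)\rangle-\langle z_0,u_0\rangle
\]
is well defined on a subspace of $L^1(E)$, and its norm is at most $C_E(\norm{z_0}+\norm{z_T})$. By the Hahn--Banach theorem it is represented by some $v\in L^\infty(E)$ with the same bound. For this $v$, the element $z(T)-z_T$ of $L^2_x$ is orthogonal to $L^2_x$, so it is zero. This proves (i).

Part (ii) is proved in the same way, with Theorem \ref{tall} in place of Theorem \ref{tmain}, $L^2(E)$ in place of $L^1(E)$, and no projection.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tstab}]
We recall a theorem of Slemrod \cite{Sle}; see also Komornik \cite{Kom}. Let $\mathcal A$ be a skew-adjoint operator on a Hilbert space, and let $\mathcal B$ be a bounded control operator. Assume that
\[
\int_0^T\norm{\mathcal B^*e^{t\mathcal A}u_0}^2dt\ge c\norm{u_0}^2
\]
for some $T,c>0$ and all $u_0$. Then for every $\gamma>0$ there is a bounded operator $F$ such that $\norm{e^{t(\mathcal A+\mathcal BF)}}\le Ce^{-\gamma t}$ for $t\ge0$.

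We apply this in $L^2_x$, with $\mathcal A$ the generator of \eqref{zk} and $\mathcal Bv=\Pi(1_\Omega v)$ for $v\in L^2(\Omega)$. The adjoint $\mathcal B^*$ is the restriction to $\Omega$. The assumption is then Theorem \ref{tmain} with $p=2$ and $E=\Omega\times(0,1)$.
\end{proof}

\section{Further comments}\label{s9}

The lower constant in Theorem \ref{tmain} comes from a compactness argument and depends on the set $E$. We do not know whether, for $E\subset\TT^3$, it can be chosen to depend only on the measure of $E$.

We do not claim that the exponent $3$ in Theorem \ref{tL3} is optimal; it is the exponent provided by Lemma \ref{lLW}. The proof uses the fact that the frequencies are integers, so irrational tori require another argument. The three-dimensional equation and the segments excluded from Theorem \ref{tseg} are not treated here either.

\end{document}
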